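\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LL}{\mathbb L}
\newcommand{\F}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}

\begin{document}
\title{Universal macroscale information of subordinated Gaussian random fields and a non-Gaussian Fisher--Hartwig law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y=g(X)$, where $X$ is a stationary Gaussian field on $\Z^d$ or $\R^d$ whose correlation decays like $|x|^{-\varrho}$, $0<\varrho<d$, with regularity conditions on the correlation and the spectral density. If $g$ is not even, the Shannon and R\'enyi mutual informations of $Y$ between two dilated, separated, bounded Lipschitz domains are shown to converge to those of a fractional Gaussian field. The limit does not depend on $g$. For sequences with memory parameter $\delta=(1-\varrho)/2$, under a further spectral condition satisfied by FARIMA processes and fractional Gaussian noise, every finite-valued non-even $g$ gives the block entropy expansion
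$$H(Y_1,\dots,Y_n)=nh+\tfrac{\delta^2}{2}\ln n+C+o(1).$$
This extends the Fisher--Hartwig asymptotics of Gaussian entropy to clipped and quantized processes. For every even $g$, both the Shannon limit and the logarithmic coefficient fall strictly below their Gaussian values. If in addition the correlation is a random walk Green function and $\varrho>2d/3$, even subordination makes the macroscale Shannon information vanish and, for $d=1$, the past--future information finite.
\end{abstract}

\section{Introduction}

The large-scale analysis of nonlinear transformations of long-range dependent (LRD) Gaussian fields is traditionally organized by the Hermite rank. The rank fixes the decay of correlations and the limit laws of additive functionals, such as the volume of excursion sets (Taqqu, 1975; Dobrushin and Major, 1979). Angulo and Ruiz-Medina (2022) proposed mutual information as a measure of the macroscale structural complexity of subordinated fields. They considered pairs of distant points, stated decay orders involving the rank and the R\'enyi deformation parameter, and explored by simulation an infinite-dimensional version in which whole trajectories are observed. Their proposal leads to the following question. How much of the information shared by large regions of the underlying field survives subordination?

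In one dimension this is a question about excess entropy, a standard measure of structural complexity (Bialek et al., 2001; Crutchfield and Feldman, 2003). Divergence of the excess entropy has been proposed as a definition of long memory (Li, 2006; Ding and Xiang, 2016; see also Feutrill and Roughan, 2021). For Gaussian sequences the block entropy is given by a Toeplitz determinant, and its logarithmic correction follows from the Fisher--Hartwig theorem of Widom (1973). Injective transformations change nothing. After clipping, however, the block probabilities are high-dimensional orthant integrals, and even the entropy rate has to be approximated (Magland, 2026). We know of no earlier determination of the logarithmic term in that case.

We show that the answer depends on the parity of $g$ and not on its rank. The underlying field is Gaussian throughout and satisfies the power-law regularity conditions of Assumption I. If $g$ is not even, the information between separated macroscopic domains has the Gaussian limit, for every R\'enyi order (Theorem \ref{t1}). For sequences, such a $g$ loses only a bounded amount of past--future information, and the loss converges. Under the spectral smoothness of Assumption II, this gives the Fisher--Hartwig expansion of the block entropy up to $o(1)$ (Theorem \ref{t2}), which is our main result. Under the same assumptions every even $g$ has a strictly smaller logarithmic coefficient (Theorem \ref{t3}). For Green function correlations with $\varrho>2d/3$, even functions lose all macroscale Shannon information (Theorem \ref{t4}).

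Some related ideas should be mentioned. Bai and Taqqu (2015, 2018) showed that the Hermite rank is unstable and can drop under further transformations. At a single site, however, the smallest attainable rank can be arbitrarily large (Damian et al., 2024), so we use several sites. Consecutive Hermite coefficients play a special role in Clausel et al. (2014), as they do here. Mutual information between regions of Gaussian field theories is studied by Schr\"ofl and Floerchinger (2023). Nahum and Jacobsen (2025) discuss, by renormalization heuristics, which local measurements reveal the long wavelengths of a critical field.

Section \ref{s2} introduces the class of fields and the information measures. Separated domains are treated in Section \ref{s3}, and block entropies in Section \ref{s4}. Section \ref{s5} deals with even functions, and Section \ref{s6} lists open questions.

\section{Preliminaries}\label{s2}

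\subsection{Subordinated Gaussian random field class}

Let $\LL$ be $\Z^d$ or $\R^d$. Let $X=\{X_x,\ x\in\LL\}$ be a centered, unit-variance, stationary Gaussian field with correlation $\gamma(x)=\int e^{i\lambda\cdot x}f(\lambda)\,d\lambda$. The integral is over the torus $[-\pi,\pi]^d$ or over $\R^d$, respectively.

\medskip\noindent\textbf{Assumption I.} For some $\varrho\in(0,d)$ and $c_0>0$:
\begin{itemize}
\item[(a)] Outside a bounded set, $\gamma$ agrees on $\LL$ with a smooth function on $\R^d$, also denoted by $\gamma$, such that $\gamma(x)\sim c_0|x|^{-\varrho}$ and $\partial^\beta\gamma(x)=O(|x|^{-\varrho-|\beta|})$ for all $\beta$.
\item[(b)] The density $f$ is positive and continuous away from $0$. At $0$, $f(\lambda)\sim c_1|\lambda|^{\varrho-d}$, the spectral density of $c_0|x|^{-\varrho}$. If $\LL=\R^d$, then $f(\lambda)\ge c|\lambda|^{-2\ell}$ for large $\lambda$ and some $\ell>d$.
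\end{itemize}

Examples are LRD FARIMA processes, LRD fractional Gaussian noise, the lattice free field in $d\ge3$, and the Cauchy model $(1+|x|^\beta)^{-\varrho/\beta}$ with $0<\beta<2$ (Lim and Teo, 2009). Assumption I is in force throughout.

For measurable $g:\R\to\R$, put $Y_x=g(X_x)$. No moment condition is imposed. Evenness and oddness are understood almost everywhere. We write $X_A=\{X_x,\ x\in A\cap\LL\}$ and $X(a)=\sum_xa(x)X_x$. The letters $c,C$ denote positive constants.

Let $\Phi$ be the fractional Gaussian field on $\R^d$, with
$$\E\,\Phi(\varphi)^2=\cE(\varphi):=c_0\iint\frac{\varphi(u)\varphi(v)}{|u-v|^{\varrho}}\,du\,dv=c_1\int|\hat\varphi(\xi)|^2|\xi|^{\varrho-d}\,d\xi .$$
For open $A$, put $\Phi_A=\{\Phi(\varphi),\ \varphi\in C_c^\infty(A)\}$.

\subsection{Information measures}

For $q\in(0,\infty)$, let $I_q(U;V)$ be the R\'enyi divergence of order $q$ of the joint law of $(U,V)$ from the product of its marginals. Then $I=I_1$ is Shannon mutual information. We use three standard facts (van Erven and Harremo\"es, 2014). The quantity $I_q$ does not increase under transformations of $U$ or $V$. It is lower semicontinuous under weak convergence. For infinite families it is the supremum over finite subfamilies.

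Consider two jointly Gaussian families whose cross-covariance operator, acting between their closed linear spans, is compact with singular values $1>r_1\ge r_2\ge\cdots$. These are the canonical correlations. Splitting into independent pairs, as in Gelfand and Yaglom (1959), gives
\begin{equation}\label{gy}
I_q=\sum_j\iota_q(r_j),\qquad \iota_q(r)=-\frac12\ln(1-r^2)-\frac{\ln(1-(q-1)^2r^2)}{2(q-1)} .
\end{equation}
The last term is $0$ for $q=1$, and $\iota_q(r)=\infty$ if $(q-1)r\ge1$. In particular $I_q(X_0;X_x)\sim q\gamma(x)^2/2$. The exact two-point exponent of the Gaussian field is thus $2\varrho$ for every $q$, rather than the exponents $\varrho$ and $q\varrho$ given by Angulo and Ruiz-Medina (2022). Their estimates are not used below.

\section{Methodology: information between macroscopic domains}\label{s3}

\subsection{Local linearization of the subordinated field}

We first construct a local function of $Y$ that agrees with $X$ at low frequencies. Let $\mathcal H_k$ be the monic Hermite polynomials. For bounded measurable $v$, write
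$$u(t)=\E\,v(X_0+t),\qquad a_k=u^{(k)}(0)=\E[v(X_0)\mathcal H_k(X_0)].$$
The next lemma is a relative of Hardy's uncertainty principle, and its proof follows that of Carlson's theorem.

\begin{lemma}\label{l1}
If $v$ is bounded and $a_{2n}a_{2n+1}=0$ for all $n\ge1$, then $v$ is even or $v-a_0$ is odd.
\end{lemma}

\begin{proof}
For $j=0,1$ and $\Re z>0$, let
$$G_j(z)=\int v(x)(x/z)^j(2\pi z)^{-1/2}e^{-x^2/(2z)}\,dx .$$
The heat equation gives $G_j^{(n)}(1)=2^{-n}a_{2n+j}$. For $\Re z\ge1/2$ we have $\Re(1/z)\ge1/(2|z|^2)$, so $|G_j(z)|\le C|z|^{1/2}$. Hence
$$\alpha_j(\nu)=\frac1{2\pi i}\int_{1/2-i\infty}^{1/2+i\infty}G_j(1-t)\,t^{-\nu-2}\,dt$$
is analytic for $\Re\nu>-1/2$. Closing the contour to the left gives
$$\alpha_j(n-1)=(-1/2)^na_{2n+j}/n!,\qquad n\ge1.$$
On the contour, $|\arg t|=\pi/2-\epsilon$ and $|t|^{-1}=2\sin\epsilon$ for some $\epsilon\in(0,\pi/2]$. So for $\nu=\sigma+iy$ with $\sigma\ge0$,
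$$|\alpha_j(\nu)|\le Ce^{\pi|y|/2}\sup_\epsilon\,(2\sin\epsilon)^\sigma e^{-\epsilon|y|}\le Ce^{\pi|y|/2}\min(2,\sigma/|y|)^\sigma .$$

By hypothesis, $D(\nu)=\alpha_0(\nu)\alpha_1(\nu)/\sin\pi\nu$ is analytic. It satisfies $|D|\le C4^\sigma$ for $\sigma\ge0$, by the maximum principle near the integers. It also satisfies $|D|\le C(\sigma/|y|)^{2\sigma}$ when $|y|\ge1$. For $K\ge1$, the function $K^{2\nu}D(\nu)$ is therefore of exponential type, and it is bounded on the rays $|y|=K\sigma$ by a constant independent of $K$. The Phragm\'en--Lindel\"of theorem gives $|D(\sigma)|\le CK^{-2\sigma}$ for $\sigma>0$. Letting $K\to\infty$ shows that $D\equiv0$.

If $\alpha_0\equiv0$, then $v-a_0$ is odd. If $\alpha_1\equiv0$, the odd part of $v$ is linear and bounded, hence zero.
\end{proof}

\begin{lemma}\label{l2}
Let $g$ be non-even and $0<2s<\min(1,\varrho,d-\varrho)$. There are a finite set $W\subset\Z^d$ containing $0$ and a bounded measurable function $F$ with the following property. If $Z_x=F(Y_{x+W})$ and $N_x=X_x-Z_x$ for $x\in\Z^d$, then $N$ is centered and
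$$|\E N_0N_x|\le C(1+|x|)^{-\varrho-2s}.$$
If $\LL=\Z^d$, the spectral density of $N$ is at most $C|\lambda|^{2s}f(\lambda)$.
\end{lemma}

\begin{proof}
For a bounded function $V$ of finitely many $Y_x$, regarded as a function of $X$, put $\dot V=\frac d{dt}\E V(X+t)|_{t=0}$. This is the sum of the coefficients in the projection of $V$ on the first Wiener chaos. We look for $V$ with $\dot V\neq0$.

Choose $b$ such that $v=1\{g\le b\}$ is not even. Mehler's formula gives, for $x\ne0$,
$$U_x(t):=\E[v(X_0+t)v(X_x+t)]=\sum_{k\ge0}\frac{\gamma(x)^k}{k!}\,u^{(k)}(t)^2 .$$
Termwise differentiation is allowed because $|u^{(k)}|\le\|v\|_\infty\sqrt{k!}$. Thus $U_x'(0)=2\sum_k\gamma(x)^ka_ka_{k+1}/k!$. If some $a_ka_{k+1}\neq0$, this is nonzero for large $|x|$, and we take $V=v(X_0)v(X_x)$.

Otherwise $v-a_0$ is odd, by Lemma \ref{l1}. Replace $v$ by $v-a_0$, and let $m$ be its Hermite rank, which is odd. The derivative $U_x^{(m-1)}(0)$ is a power series in $\gamma(x)$. Its coefficient of order $k=(m+1)/2$ is nonzero, since $u^{(k)}(t)^2\sim ct^{m-1}$ as $t\to0$. Fix $x$ with $U_x^{(m-1)}(0)\ne0$, and take $V=v(X_0)v(X_x)v(X_y)$.

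Then $\dot V$ is a smooth function of $(\epsilon_0,\epsilon_1)=(\gamma(y),\gamma(y-x))$ near the origin. Differentiating a Gaussian density in a covariance amounts to differentiating it in the two corresponding means. So the Taylor term of degree $k$ is
$$\frac1{k!}\,\frac d{dt}\Big[(\epsilon_0\partial_0+\epsilon_1\partial_1)^k\,\tilde U(t,t)\;u^{(k)}(t)\Big]_{t=0},$$
where $\tilde U(t_0,t_1)=\E[v(X_0+t_0)v(X_x+t_1)]$. These terms vanish for $k<m-1$. As $|y|\to\infty$ we have $\epsilon_1/\epsilon_0\to1$, and so
$$\dot V=\frac{a_m}{(m-1)!}\,\gamma(y)^{m-1}\big(U_x^{(m-1)}(0)+o(1)\big)\ne0 .$$

Set $Z_0=(V-\E V)/\dot V$. The first chaos of $N_0$ is $\sum_{w\in W}b_wX_w$ with $\sum_w b_w=0$, and it contributes $O(|x|^{-\varrho-1})$ to the covariance. By Arcones (1994, Lemma 1), the chaoses of order at least $k$ contribute $O(|x|^{-k\varrho})$ together. Taking $k=2$ proves the covariance bound.

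Now let $\LL=\Z^d$, and fix $k_0\ge2$ with $k_0\varrho>d$. The first chaos has spectral density at most $C|\lambda|^2f$. The chaoses of order at least $k_0$ together have summable covariance, hence a bounded density. For $2\le k<k_0$, the $k$-th chaos is a finite sum of Wick products, so its density is at most $Cf^{*k}$. Since $f\le C|\lambda|^{(\varrho+2s)/k-d}$, we get $f^{*k}\le C|\lambda|^{\varrho+2s-d}$.
\end{proof}

\subsection{Asymptotic analysis of Shannon and R\'enyi mutual information}

Fix nonempty bounded Lipschitz open sets $A,B\subset\R^d$ with disjoint closures.

\begin{lemma}\label{l3}
As $R\to\infty$, the canonical correlations $(r_j^R)$ of $(X_{RA},X_{RB})$ converge in $\ell^1$ to the canonical correlations $(r_j)$ of $(\Phi_A,\Phi_B)$. Moreover $0<r_1<1$.
\end{lemma}

\begin{proof}
For finitely supported $a$, let $\mu=R^{-\varrho/2}\sum_xa(x)\delta_{x/R}$. Then $\E X(a)^2=\int|\hat\mu|^2f_R$, where $f_R(\xi)=R^{\varrho-d}f(\xi/R)$ and the integral is over $\R^d$ or $[-\pi R,\pi R]^d$. On this domain $f_R\ge c(1+|\xi|)^{-2\ell}$ for $R\ge1$. In the lattice case we may take any $\ell>d$, and $\hat\mu$ is $2\pi R$-periodic. In both cases we obtain the Sobolev bound
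\begin{equation}\label{sob}
\|\mu\|_{H^{-\ell}}\le C\|X(a)\|_2 .
\end{equation}

For $\psi\in C_c^\infty(\R^d)$, there is therefore an element $\theta_A^R(\psi)$ of the closed span of $X_{RA}$ with
$$\E[\theta_A^R(\psi)X_x]=R^{-\varrho/2}\psi(x/R)\quad(x\in RA\cap\LL),\qquad\|\theta_A^R(\psi)\|_2\le C\|\psi\|_{H^\ell}.$$
Its norm is the supremum of $\mu(\psi)$ over $a$ supported in $RA$ with $\|X(a)\|_2\le1$. Similarly, let $\theta^\infty_A(\psi)$ in the closed span of $\Phi_A$ represent the functional $\Phi(\varphi)\mapsto\int\varphi\psi$.

We claim that $\|\theta_A^R(\psi)\|_2\to\|\theta^\infty_A(\psi)\|_2$. For the lower bound, take $a(x)=R^{\varrho/2-d}\varphi(x/R)$ on $\Z^d$, with $\varphi\in C_c^\infty(A)$. Then $\mu(\psi)\to\int\varphi\psi$ and $\E X(a)^2\to\cE(\varphi)$.

For the upper bound, take near-maximizers $\mu_R$. By (\ref{sob}), a subsequence converges weakly to a distribution $\mu$ supported in $\bar A$, and the Fourier transforms converge pointwise. Fatou's lemma gives $\cE(\mu)\le1$. On distributions supported in $\bar A$, the norm $\cE^{1/2}$ is equivalent to that of $H^{(\varrho-d)/2}$. Also, $C_c^\infty(A)$ is dense among the elements of that space supported in $\bar A$ (McLean, 2000, Theorem 3.29). So $\mu(\psi)\le\|\theta_A^\infty(\psi)\|_2$, and the claim follows. By polarization, all inner products between the $\theta^R_A(\psi)$ converge. The same holds for $B$.

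Near $\bar A\times\bar B$, the kernel $R^\varrho\gamma(R(u-v))$ converges to $c_0|u-v|^{-\varrho}$ with all derivatives. Multiply it by a fixed cutoff and expand it in a Fourier series on a large cube. On $A\times B$ it then equals $\sum_{i,j}c_{ij}^R\psi_i(u)\psi_j(v)$, where the $\psi_i$ are real trigonometric monomials times a fixed cutoff. The coefficients decrease rapidly, uniformly in large $R$, and converge as $R\to\infty$. The cross-covariance operator is
\begin{equation}\label{cc}
\sum_{i,j}c^R_{ij}\;\theta_A^R(\psi_i)\otimes\theta_B^R(\psi_j),
\end{equation}
also for $R=\infty$. This series converges in trace norm, uniformly in large $R$. The singular values of a finite truncation depend continuously on its coefficients and on the two Gram matrices. This proves the convergence in $\ell^1$.

Clearly $r_1>0$. If $r_1=1$, compactness would give a common nonzero element of the two spans. It would correspond to a nonzero distribution supported in $\bar A\cap\bar B=\emptyset$.
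\end{proof}

\begin{theorem}\label{t1}
Let Assumption I hold, and let $A,B$ be as above.
\begin{itemize}
\item[(i)] If $g$ is not even, then for every $q\in(0,\infty)$,
$$\lim_{R\to\infty}I_q(Y_{RA};Y_{RB})=I_q(\Phi_A;\Phi_B)=\sum_j\iota_q(r_j).$$
The limit is positive, and it is finite exactly when $(q-1)r_1<1$.
\item[(ii)] If $g$ is even, then $\limsup_{R\to\infty} I(Y_{RA};Y_{RB})<I(\Phi_A;\Phi_B)$.
\end{itemize}
\end{theorem}

\begin{proof}
For any $g$, data processing, (\ref{gy}) and Lemma \ref{l3} give
$$\limsup I_q(Y_{RA};Y_{RB})\le\limsup I_q(X_{RA};X_{RB})\le I_q(\Phi_A;\Phi_B).$$

(i) For $\varphi\in C_c^\infty(A)$, put $Z^R(\varphi)=R^{\varrho/2-d}\sum_{x\in\Z^d}\varphi(x/R)Z_x$. For large $R$ this is a function of $Y_{RA}$. By Lemma \ref{l2}, it differs from the same average of $X$ by $O(R^{-s})$ in $L^2$. The same holds for $B$. Hence any finite family of such averages converges in law to the corresponding family $\Phi(\varphi)$. Lower semicontinuity, followed by the supremum over finite families, gives the matching lower bound.

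(ii) Let $(\xi,\eta)$ be the first canonical pair of $(X_{RA},X_{RB})$. The symmetry $X\mapsto-X$ shows that $\operatorname{sgn}\eta$ is independent of $Y_{RA}$. Therefore
$$I(X_{RA};X_{RB})-I(Y_{RA};Y_{RB})\ge I(X_{RA};\operatorname{sgn}\eta\mid Y_{RA})\ge I(\operatorname{sgn}\xi;\operatorname{sgn}\eta).$$
The right side has a positive limit because $r_1^R\to r_1>0$.
\end{proof}

\begin{remark}
Apply (\ref{cc}) to the kernel $|z|^{\varrho}|u-v-z|^{-\varrho}$, which tends smoothly to $1$. As $|z|\to\infty$, this gives
$$I_q(\Phi_A;\Phi_{B+z})\sim\frac q2\,c_0^2\,\mathrm{Cap}(A)\,\mathrm{Cap}(B)\,|z|^{-2\varrho},$$
where $\mathrm{Cap}(A)=\sup\{(\int\varphi)^2/\cE(\varphi):0\ne\varphi\in C_c^\infty(A)\}$. The deformation parameter enters only as a factor, and the rank does not enter at all.
\end{remark}

\section{Temporal case: block entropy asymptotics}\label{s4}

In this section $\LL=\Z$ and $\delta=(1-\varrho)/2\in(0,1/2)$, so that $f\asymp|\lambda|^{-2\delta}$. Define
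$$\cS_n(Y)=I(Y_{\le0};Y_{[1,n]}).$$
If $Y_0$ is discrete with finite entropy and $h$ is the entropy rate, then $\cS_n(Y)=H(Y_1,\dots,Y_n)-nh$. Past and future now touch, and all scales from $1$ to $n$ contribute. We must therefore show that the losses at different scales are summable.

Let $\cL_s$ be the space of sequences with
$$\|a\|_s^2=\int|\hat a(\lambda)|^2|\lambda|^{2s}f(\lambda)\,d\lambda<\infty .$$
The map $a\mapsto X(a)$ identifies $\cL_0$ with the closed span of $X$. For an interval or half-line $A$, let $\Pi_A$ be multiplication by $1_A$. Let $P_A$ be the orthogonal projection in $\cL_0$ onto the closed span of $X_A$. The subscripts $+$ and $-$ refer to $[1,\infty)$ and $(-\infty,0]$.

\begin{lemma}\label{l4}
The maximal canonical correlation $\bar r$ between $X_{\le0}$ and $X_{\ge1}$ is less than $1$. For all sufficiently small $s>0$:
\begin{itemize}
\item[(i)] $\|\Pi_Aa\|_s+\|P_Aa\|_s\le C\|a\|_s$ for $a\in\cL_0$, with $C$ independent of $A$;
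\item[(ii)] $P_+P_-$ is a Hilbert--Schmidt operator from $\cL_0$ to $\cL_s$.
\end{itemize}
\end{lemma}

\begin{proof}
The Riesz projection is bounded on $L^2(|\lambda|^\beta d\lambda)$ for $|\beta|<1$ (Hardy and Littlewood, 1936). Fix $0<s_0<1/2-\delta$. The operator $\Pi=\Pi_A$ and its $\cL_0$-adjoint $\Pi^*$, which is $f^{-1}\Pi f$ on the Fourier side, are then bounded on $\cL_s$, uniformly in $A$ and $|s|\le s_0$. Consequently $\Pi$ and $P=P_A$ have the same range in $\cL_0$. The boundedness of $\Pi_+$ gives $\bar r<1$.

(i) We use the identity of Kerzman and Stein (1978). Put $T=\Pi+\Pi^*-1$. Then
$$PT=\Pi,\qquad T^2=1+(\Pi-\Pi^*)(\Pi-\Pi^*)^*\ge1 .$$
So $P=\Pi T^{-1}$ and $\|Tb\|_0\ge\|b\|_0$. The family $T(z)=|\lambda|^zT|\lambda|^{-z}$ is analytic and bounded on $\cL_0$ in the strip $|\Re z|<s_0$, uniformly in $A$. Cauchy's estimate gives $\|T(s)-T\|\le1/2$ for small $s$. Applying $T(s)$ to $|\lambda|^s\hat b$ shows that $\|Tb\|_s\ge\|b\|_s/2$ for $b\in\cL_0$. Hence $\|Pa\|_s\le C\|T^{-1}a\|_s\le2C\|a\|_s$.

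(ii) For finitely supported $\psi$, let $\psi^\sharp\in\cL_0$ represent the functional $a\mapsto\sum_x\psi(x)a(x)$. Its Fourier transform is $\hat\psi/(2\pi f)$. If $\psi(x)=\Psi(x/2^i)$ with $\Psi$ supported in $[1/4,4]$, then
$$\int|\hat\psi|^2\le C2^i\|\Psi\|_{C^1}^2,\qquad\int|\hat\psi|^2\lambda^2\le C2^{-i}\|\Psi\|^2_{C^1}.$$
H\"older's inequality gives, for $0\le t\le s$,
\begin{equation}\label{sharp}
\|\psi^\sharp\|_t\le C\,2^{i(\varrho/2-t)}\|\Psi\|_{C^1}.
\end{equation}

Extend $\gamma$ smoothly to the whole line. Take a smooth partition of unity $\chi(x/2^i)$, $i\ge0$, on $[1,\infty)$, with $\chi$ supported in $[1/2,2]$. The covariance of $X_x$ and $X_{1-y}$, for $x,y\ge1$, is $\gamma(x+y-1)$. By Assumption I, every derivative of
$$2^{\varrho\max(i,j)}\chi(u)\chi(v)\gamma(2^iu+2^jv-1)$$
is bounded uniformly in $i,j$. A Fourier expansion writes this function as a sum of products $\Psi(u)\Psi'(v)$, with both factors supported in $[1/4,4]$ and $\sum\|\Psi\|_{C^1}\|\Psi'\|_{C^1}\le C$.

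Each product contributes to $P_+P_-$ the rank-one operator
$$2^{-\varrho\max(i,j)}\,P_+\psi^\sharp\otimes P_-\psi'^\sharp,\qquad \psi(x)=\Psi(x/2^i),\quad\psi'(1-y)=\Psi'(y/2^j).$$
Indeed, by (\ref{sharp}) with $t=0$, the resulting series converges in $\cL_0$ when applied to any finitely supported sequence on $(-\infty,0]$. Its sum has the required covariance with every $X_x$, $x\ge1$. By (i) and (\ref{sharp}), the Hilbert--Schmidt norm from $\cL_0$ to $\cL_s$ is at most
$$C\sum_{i,j\ge0}2^{-\varrho\max(i,j)}\,2^{i(\varrho/2-s)}\,2^{j\varrho/2}=C\sum_{i,j\ge0}2^{-si-\varrho|i-j|/2}<\infty .\qedhere$$
\end{proof}

\begin{lemma}\label{l5}
If $g$ is not even, there are finite numbers $\epsilon_k\to0$ such that
$$I\big(X_{\le0};X_{[1,n]}\bigm|X_{[1,k]},Y_{[1,n]}\big)\le\epsilon_k\qquad\text{for all } n\ge k\ge0 .$$
\end{lemma}

\begin{proof}
Fix $s$ so small that Lemmas \ref{l2} and \ref{l4} apply. Put $A=[1,n]$ and $\mathcal G=\sigma(X_{[1,k]},Y_A)$. Let $\eta_j=X(b_j)$, $1\le j\le m$, be an orthonormal basis of the span of $X_{(-m,0]}$. Given $X_A$, the vector $\eta$ is Gaussian with mean $M=(X(P_Ab_j))_j$ and a deterministic covariance $\Sigma\ge1-\bar r^2$.

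The information $I(\eta;X_A\mid\mathcal G)$ is the least expected Kullback--Leibler divergence of $N(M,\Sigma)$ from a $\mathcal G$-measurable law. Choosing the law $N(\E[M|\mathcal G],\Sigma)$ gives
\begin{equation}\label{mmse}
I(\eta;X_A\mid\mathcal G)\le\frac1{2(1-\bar r^2)}\sum_j\E\operatorname{Var}\big(X(P_Ab_j)\bigm|\mathcal G\big).
\end{equation}

Since $P_A=P_AP_+$, we have
$$P_Ab_j=\Pi_{[1,k]}P_+b_j+a_j,\qquad a_j=P_A\Pi_{>k}P_+b_j .$$
The first term gives a $\mathcal G$-measurable variable. To estimate $X(a_j)$, let $A'=\{x\in A:x+W\subset A\}$. This is an interval, and $A\setminus A'$ has a bounded number of points. The variable $\sum_{x\in A'}a_j(x)Z_x$ is $\mathcal G$-measurable, and its error is
$$\sum_{x\in A'}a_j(x)N_x+\sum_{x\in A\setminus A'}a_j(x)X_x .$$
By Lemma \ref{l2}, the first sum has $L^2$ norm at most $C\|\Pi_{A'}a_j\|_s$. The second has norm at most $C\|a_j\|_{\ell^2}\le C\|a_j\|_s$, because $|\lambda|^{2s}f$ is bounded below. By Lemma \ref{l4}(i), the error is thus at most $C\|\Pi_{>k}P_+b_j\|_s$.

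So (\ref{mmse}) is bounded by
$$\epsilon_k:=C\,\|\Pi_{>k}P_+P_-\|^2_{HS(\cL_0,\cL_s)},$$
uniformly in $m$ and $n$. Let $m\to\infty$. Finally, the operators $\Pi_{>k}$ are uniformly bounded on $\cL_s$ and tend to $0$ strongly. Lemma \ref{l4}(ii) then gives $\epsilon_k\to0$.
\end{proof}

\noindent\textbf{Assumption II.} $f(\lambda)=|1-e^{i\lambda}|^{-2\delta}f_*(\lambda)$, where $f_*$ is positive and has a H\"older continuous derivative on the circle.

\medskip
This holds for FARIMA$(p,\delta,q)$ processes and for fractional Gaussian noise with Hurst index $\delta+1/2$. Under Assumption II, the theorem of Widom (1973) states that
$$\det(\gamma(i-j))_{i,j=1}^n\sim C\sigma^{2n}n^{\delta^2},$$
where $C>0$ and $\sigma^2$ is the one-step prediction variance. Equivalently, for a constant $C_X$,
\begin{equation}\label{fh}
\cS_n(X)=\frac{\delta^2}2\ln n+C_X+o(1).
\end{equation}

\begin{theorem}\label{t2}
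Let $\LL=\Z$, let Assumption I hold, and let $g$ be non-even. Then $\cS_n(X)-\cS_n(Y)$ converges to a finite limit. If Assumption II also holds, there is a constant $C_g$ such that
$$I(Y_{\le0};Y_{[1,n]})=\frac{\delta^2}2\ln n+C_g+o(1).$$
If moreover $Y_0$ is discrete with finite entropy, then
$$H(Y_1,\dots,Y_n)=nh+\frac{\delta^2}2\ln n+C_g+o(1),$$
$$H(Y_n\mid Y_1,\dots,Y_{n-1})-h\sim\frac{\delta^2}{2n}.$$
\end{theorem}

\begin{proof}
Since $\bar r<1$, $\cS_n(X)$ is finite. The chain rule gives $\cS_n(X)-\cS_n(Y)=\Lambda_n+\Lambda_n'$, where
$$\Lambda_n=I(X_{\le0};X_{[1,n]}\mid Y_{[1,n]}),\qquad\Lambda'_n=I(X_{\le0};Y_{[1,n]}\mid Y_{\le0}).$$
Lemma \ref{l5} gives $\Lambda_n\le\epsilon_0$. For fixed $k$, split
$$\Lambda_n=\Big[I(X_{(-k,0]};X_{[1,n]})-I(X_{(-k,0]};Y_{[1,n]})\Big]+I\big(X_{\le-k};X_{[1,n]}\bigm|X_{(-k,0]},Y_{[1,n]}\big).$$
The law of $X$ is invariant under time reversal. So the two terms in brackets are bounded by $\cS_k(X)$, and they are nondecreasing in $n$. Hence they converge. The last term lies in $[0,\epsilon_k]$, by Lemma \ref{l5} and stationarity. Since $\epsilon_k\to0$, $\Lambda_n$ converges.

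The sequence $\Lambda_n'$ is nondecreasing. By data processing and time reversal,
\begin{align*}
\Lambda'_n&=\lim_{m\to\infty}\Big[I(X_{(-m,0]};Y_{[1,n]})-I(Y_{(-m,0]};Y_{[1,n]})\Big]\\
&\le\sup_mI\big(X_{(-m,0]};X_{\ge1}\bigm|Y_{(-m,0]}\big)=\sup_m\Lambda_m\le\epsilon_0 .
\end{align*}
So $\Lambda_n'$ converges too. The expansions follow from (\ref{fh}).

Finally, $H(Y_n\mid Y_1,\dots,Y_{n-1})-h$ is nonincreasing. For every $t>1$, its sum over $(n,tn]$ tends to $\frac{\delta^2}2\ln t$. Letting $t\downarrow1$ gives the last assertion.
\end{proof}

In particular, Theorem \ref{t2} applies to the excursion indicators $1\{X_n\ge\nu\}$ at every level $\nu$. For non-even $g$ of high Hermite rank, the process $Y$ can have summable correlations and still carry the full Gaussian logarithmic term.

\begin{remark}
On the lattice, Theorems \ref{t1}(i) and \ref{t2} extend to $Y_x=g(X_x,\zeta_x)$ with i.i.d. noise $\zeta$ independent of $X$. The condition is that the laws of $g(t,\zeta_0)$ and $g(-t,\zeta_0)$ differ for a set of $t$ of positive measure. In Lemma \ref{l2}, take $v(t)=P(g(t,\zeta_0)\le b)$. Then $N_x$ acquires the extra term $\E[Z_x|X]-Z_x$, which is uncorrelated with all functions of $X$ and has finitely supported covariance. The other steps use only that $Y_A$ is conditionally independent of the remaining variables given $X_A$.
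\end{remark}

\section{Even subordination: information loss}\label{s5}

\subsection{Loss at every scale}

The loss of one global sign costs at most $\ln2$, which cannot affect a logarithmic coefficient. We show that an even function loses information at every scale.

\begin{theorem}\label{t3}
Let $\LL=\Z$, and let Assumptions I and II hold. There is $c>0$, depending only on the law of $X$, such that every even $g$ satisfies
$$\limsup_{n\to\infty}\frac{\cS_n(Y)}{\ln n}\le\frac{\delta^2}2-c .$$
\end{theorem}

\begin{proof}
Write $\cS_n=\cS_n(X)$ and $\F_N=\sigma(X_{[1,N]},|X|_{[1,n]})$. Then
$$\cS_n-\cS_n(Y)\ge I(X_{\le0};\F_n\mid\F_0).$$
By the chain rule, it suffices to find integers $K\ge2$ and $N_0$ such that
\begin{equation}\label{scale}
I(X_{\le0};\F_{K^2N}\mid\F_N)\ge c>0\qquad\text{whenever } N\ge N_0,\ n\ge K^2N .
\end{equation}
We use the identity $I(X_{(-m,0]};X_{[1,k]})=\cS_m+\cS_k-\cS_{m+k}$.

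\emph{Step 1: a statistic of the past.} Let $U$ be the sum of the $X_x$ over $(-2KN,-KN]$, normalized to unit variance. Put $M_k=\E[U|X_{[1,k]}]$. For $N\ge N_0(K)$, and with constants independent of $K$,
\begin{equation}\label{three}
\|M_n\|_2\ge c,\qquad\|M_{2N}\|_2\le CK^{-\varrho/2},\qquad\|M_n-M_{K^2N}\|_2^2\le C/K .
\end{equation}
The first bound follows by correlating $U$ with the sum over $[1,KN]$. For the second, note that $\E[UX_x]=N^{-\varrho/2}\psi(x/N)$, where $\psi$ and each of its derivatives are $O(K^{-\varrho/2})$ on $[-1,4]$. Now apply (\ref{sob}). For the third, the Gaussian formula for conditional information gives
$$\tfrac12\|M_n-M_{K^2N}\|_2^2\le I(U;X_{[1,n]}\mid X_{[1,K^2N]})\le\cS_{K^2N+2KN}-\cS_{K^2N},$$
and (\ref{fh}) applies.

\emph{Step 2: random sign changes.} Let $p$ be the density of $X_{[1,n]}$, with precision matrix $Q$. Let $\sigma_S$ change the signs of the coordinates in $S\subset[1,n]$. The function $(p\cdot p\circ\sigma_S)^{1/2}$ is a multiple of the centered Gaussian density with precision $Q_S\oplus Q_{S^c}$. By Jacobi's determinant identity, its integral is
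$$\Big(\frac{\det Q}{\det Q_S\det Q_{S^c}}\Big)^{1/2}=e^{-I(X_S;X_{S^c})}.$$
For $N\le k\le2N$, put $\sigma_k=\sigma_{(k,n]}$ and $L_k=(p\circ\sigma_k/p)^{1/2}$. Put $L=\sum_kL_k$. Then $\E L_k\ge e^{-\cS_k}$, so $\E L\ge cN^{1-\delta^2/2}$.

For $k<l$ we have $\E L_kL_l=e^{-I(X_S;X_{S^c})}$ with $S=(k,l]$. Let $S_-$ and $S_+$ be the two blocks of length $m=l-k$ adjacent to $S$. Both lie in $[1,n]$. The chain rule gives
\begin{align*}
I(X_S;X_{S^c})&\ge I(X_S;X_{S_-})+I(X_{S_-\cup S};X_{S_+})-I(X_{S_-};X_{S_+})\\
&\ge\delta^2\ln m-C .
\end{align*}
Here we used (\ref{fh}), and the subtracted term is bounded by Lemma \ref{l3}. Since $\delta^2<1$, it follows that
$$\E L^2\le CN^{2-\delta^2}\le C(\E L)^2 .$$

The measure $L_k\,dP$ and the variable $\hat M=\E[M_n|\F_N]$ are invariant under $\sigma_k$. Hence
$$\E\big[L_k|M_n-M_n\circ\sigma_k|\big]\le2\,\E\big[L_k|M_n-\hat M|\big].$$
Under $L_k\,dP/\E L_k$, the covariance of $X_{(k,n]}$ equals its conditional covariance under $P$ given $X_{[1,k]}$. So $M_n-M_n\circ\sigma_k$ is centered Gaussian, with standard deviation $2\|M_n-M_k\|_2\ge2\|M_n-M_{2N}\|_2$. Summing over $k$ and applying the Cauchy--Schwarz inequality,
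\begin{equation}\label{flip}
\|M_n-\hat M\|_2\ge\sqrt{\frac2\pi}\;\frac{\E L}{\|L\|_2}\,\|M_n-M_{2N}\|_2\ge c\,\|M_n-M_{2N}\|_2 .
\end{equation}

\emph{Step 3: conclusion.} Let $\Delta U=\E[U|\F_{K^2N}]-\E[U|\F_N]$. Since $M_{K^2N}$ is $\F_{K^2N}$-measurable,
$$\|\Delta U\|_2\ge\|M_n-\hat M\|_2-\|M_n-M_{K^2N}\|_2 .$$
By (\ref{three}) and (\ref{flip}), this is at least some $c'>0$ once $K$ is fixed large enough. Truncate $U$ at a fixed level $b$ so that $\|U-U^b\|_2\le c'/2$. The operator $\Delta$ is an orthogonal projection, so Pinsker's inequality gives
$$(c'/2)^2\le\|\Delta U^b\|_2^2\le2b^2\,I(U;\F_{K^2N}\mid\F_N).$$
This proves (\ref{scale}).
\end{proof}

\subsection{Total loss for Green function correlations}

\noindent\textbf{Assumption III.} $\LL=\Z^d$ and $\gamma=G/G(0)$, where $G$ is the Green function of a transient symmetric random walk.

\medskip
This covers the lattice free field, with $\varrho=d-2$. It also covers FARIMA$(0,\delta,0)$, because $|1-e^{i\lambda}|^{2\delta}$ vanishes at $0$ and has negative Fourier coefficients at all nonzero lags.

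The next proof uses the sign clusters of Lupu (2016), in the bond form of Lupu and Werner (2016). The quantity $\kappa(C)$ below is a variant of the cluster capacity studied by Drewitz et al. (2022). For the free field, $\varrho>2d/3$ means $d>6$, the mean-field regime of these clusters (Werner, 2021).

\begin{lemma}\label{l6}
Under Assumption III, for every $\epsilon\in(0,1)$ and all disjoint finite nonempty $A,B\subset\Z^d$,
$$I(X_B;|X|_A)\le C_\epsilon\sum_{z,w\in A}s_zs_w\,\gamma(z-w)^{1-\epsilon},\qquad s_z=\max_{y\in B}\gamma(z-y).$$
\end{lemma}

\begin{proof}
Let $V=A\cup B$ and $K=G(0)\ge1$. The precision matrix of $X_V$ is $Q=K(1-p_V)$, where $p_V$ is the symmetric substochastic kernel of first returns to $V$. Write $J_{zw}=-Q_{zw}\ge0$ for $z\ne w$, and $J_{zz}=0$. Since $Q$ is the inverse of the covariance matrix,
\begin{equation}\label{J}
Q\le2K,\qquad\sum_wJ_{zw}\le K,\qquad\sum_wJ_{zw}\gamma(w-y)\le K\gamma(z-y)\quad(z,y\in V).
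\end{equation}

\emph{Step 1: clusters.} Given $X$, open each pair $\{z,w\}\subset V$ independently with probability $1-e^{-2J_{zw}(X_zX_w)_+}$. In the joint density, a closed pair has weight $e^{-J_{zw}|X_zX_w|}$. An open pair has weight $2\sinh(J_{zw}|X_zX_w|)1\{X_zX_w>0\}$. Given $|X|$ and the bonds, the clusters therefore have independent uniform signs. Thus
\begin{equation}\label{conn}
P(z\leftrightarrow w)=\E\operatorname{sgn}(X_zX_w)=\tfrac2\pi\arcsin\gamma(z-w)\le\gamma(z-w).
\end{equation}

From now on, clusters $C$ are formed using only bonds inside $A$, and $C_z$ is the cluster of $z$. Let $\F$ be generated by $|X|_A$ and these bonds. Given $X_B$, the law $P_\mu$ of $X_A$ has density proportional to $\exp(-\frac12x^TQ_Ax+\mu\cdot x)$, with $\mu=J_{AB}X_B$. Put
$$m=Q_A^{-1}\mu,\qquad\cE=\mu\cdot m,\qquad M_C=\sum_{z\in C}\mu_zX_z,\qquad M=\sum_CM_C .$$
Under $P_\mu$, the variable $M$ has mean and variance $\cE$, and
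$$\E_\mu[M_C|\F]=|M_C|\tanh|M_C|\ge0 .$$
On $\F$, the likelihood ratio of $P_\mu$ with respect to $P_0$ is $e^{-\cE/2}\prod_C\cosh M_C$. Let $D(\mu)$ be the corresponding relative entropy. Since $P_0$ does not depend on $X_B$, we have $I(X_B;|X|_A)\le\E D(\mu)$. Using $\ln\cosh t\le t^2/2$ and $\E_\mu M^2=\cE+\cE\,\E_\mu M$,
\begin{equation}\label{D}
2D(\mu)\le\E_\mu\sum_CM_C^2-\cE=\E_\mu\sum_CM_C\,\kappa(C),
\end{equation}
where $\kappa(C)=\cE-\E_\mu[M-M_C\mid C\text{ is a cluster},\,X_C]$.

\emph{Step 2: a bound on $\kappa$.} Under this conditioning, $X_{A\setminus C}$ has density proportional to
$$\exp\Big(-\tfrac12x^TQ_{A\setminus C}x+\mu\cdot x-\sum_wb_w|x_w|\Big),\qquad b_w=\sum_{z\in C}J_{zw}|X_z| .$$
In particular $\kappa(C)$ depends only on $C$ and $|X|_C$. Write $e^{-b|t|}=\int e^{-\tau t^2/2}\pi_b(d\tau)$, where $\pi_b$ is the law of the Brownian hitting time of $b$. The conditional law then becomes a mixture of Gaussian laws with precision $Q_{A\setminus C}+\operatorname{diag}(\tau)$ and linear term $\mu$. Given $x$, the law of $\tau_w$ is $\pi_{b_w}$ tilted by a nonincreasing function. Since $\pi_b(d\tau)\le b(2\pi\tau^3)^{-1/2}d\tau$ for $b>0$, we get $\E\min(1,\tau_w)\le2b_w$.

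For every vector $v$ vanishing on $C$, the variational formula for an inverse quadratic form gives
$$\cE-\mu^T(Q_{A\setminus C}+\operatorname{diag}\tau)^{-1}\mu\le(m-v)^TQ_A(m-v)+\sum_w\tau_wv_w^2 .$$
Choose $v_w=m_w1\{w\notin C,\ \tau_w\le1\}$. The right side is then at most
$$2K\Big(\sum_{z\in C}m_z^2+\sum_{w\notin C}\min(1,\tau_w)m_w^2\Big).$$
Averaging over $\tau$ yields $\kappa(C)\le\sum_{z\in C}\theta_z\omega_z$, where
$$\omega_z=1+X_z^2,\qquad\theta_z=2K\Big(m_z^2+\sum_{w\in A}J_{zw}m_w^2\Big).$$

\emph{Step 3: summation.} Since $\E_\mu[M_C|\F]\ge0$, this bound can be inserted in (\ref{D}). It gives $2D(\mu)\le\sum_z\theta_z\E_\mu[\omega_zM_{C_z}]$. By the definition of $\kappa$,
\begin{align*}
\E_\mu[\omega_zM_{C_z}]&=\operatorname{Cov}_\mu(\omega_z,M)+\E_\mu[\omega_z\kappa(C_z)]\\
&\le2m_z^2+\sum_w\theta_w\E_\mu[\omega_z\omega_w1\{w\in C_z\}].
\end{align*}
As $2m_z^2\le\theta_z$, averaging over $X_B$ gives
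$$I(X_B;|X|_A)\le\sum_{z,w\in A}\E\big[\theta_z\theta_w\omega_z\omega_w1\{z\leftrightarrow w\}\big].$$

The matrix $Q_A^{-1}J_{AB}$ is nonnegative with row sums at most $1$. So $m_z=\E[X_z|X_B]$ is Gaussian with $\E m_z^2=\E m_zX_z\le s_z$. Hence
$$\|\theta_z\|_{4/\epsilon}\le C_\epsilon\Big(s_z+\sum_{w\in A}J_{zw}s_w\Big).$$
H\"older's inequality and (\ref{conn}) bound each summand by $C_\epsilon\|\theta_z\|_{4/\epsilon}\|\theta_w\|_{4/\epsilon}\gamma(z-w)^{1-\epsilon}$. Finally, (\ref{J}) and H\"older's inequality give
$$\sum_wJ_{zw}\gamma(w-y)^{1-\epsilon}\le K\gamma(z-y)^{1-\epsilon},$$
which removes the factors $J$.
\end{proof}

\begin{theorem}\label{t4}
Let Assumptions I and III hold with $\varrho>2d/3$, and let $g$ be even. For $A,B$ as in Theorem \ref{t1} and every $\epsilon>0$,
$$I(Y_{RA};Y_{RB})=O(R^{2d-3\varrho+\epsilon}).$$
If $d=1$, then $I(Y_{\le0};Y_{\ge1})<\infty$.
\end{theorem}

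\begin{proof}
Apply data processing and Lemma \ref{l6}. For the dilated domains, $s_z\le CR^{-\varrho}$, and the double sum of $\gamma^{1-\epsilon}$ is $O(R^{2d-\varrho(1-\epsilon)})$. For $d=1$, take $A=[1,n]$ and $B=(-n,0]$. The bound is then at most
$$C_\epsilon\sum_{z,w\ge1}z^{-\varrho}w^{-\varrho}(1+|z-w|)^{-\varrho(1-\epsilon)},$$
which is finite for small $\epsilon$ because $3\varrho>2$.
\end{proof}

\begin{remark}
For FARIMA$(0,\delta,0)$ with $0<\delta<1/6$, Theorems \ref{t2} and \ref{t4} give a complete dichotomy. The quantity $\cS_n(Y)$ is $\frac{\delta^2}2\ln n+O(1)$ if $g$ is not even, and $O(1)$ if $g$ is even. By additivity over independent copies, Theorem \ref{t4} also covers Chi-Square fields with any integer number of degrees of freedom, and all their transformations.

Some restriction on $\varrho$ is necessary. For $g(x)=x^2$ and $\varrho<d/2$, normalized averages of $Y$ over $RA$ and $RB$ have correlated limits (Dobrushin and Major, 1979). Lower semicontinuity then keeps the information bounded away from zero.
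\end{remark}

\section{Conclusion}\label{s6}

Under Assumption I, every non-even subordination preserves, in the limit, the information between separated macroscopic domains. For sequences that also satisfy Assumption II, it preserves the Fisher--Hartwig term of the block entropy. Every even subordination fails to preserve the Shannon limit and the logarithmic coefficient.

Several questions remain open. For even $g$, we do not know the exact amount of information retained outside the range of Theorem \ref{t4}. For $g(x)=x^2$ and Green function correlations, we have not decided whether it vanishes when $d/2\le\varrho\le2d/3$. The constant $C_g$ is not identified explicitly. Finally, the proofs rely on a Gaussian underlying field, and an analogue of Theorem \ref{t2} for general Lancaster--Sarmanov fields would need a different argument.

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
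\item Angulo, J.M., Ruiz-Medina, M.D. (2022). Macroscale structural complexity analysis of subordinated spatiotemporal random fields. arXiv:2212.12209.
\item Arcones, M.A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Ann. Probab.} 22.
\item Bai, S., Taqqu, M.S. (2015). Short-range dependent processes subordinated to the Gaussian may not be strong mixing. arXiv:1508.04520.
\item Bai, S., Taqqu, M.S. (2018). How the instability of ranks under long memory affects large-sample inference. \emph{Statist. Sci.} 33.
\item Bialek, W., Nemenman, I., Tishby, N. (2001). Predictability, complexity, and learning. \emph{Neural Comput.} 13.
\item Clausel, M., Roueff, F., Taqqu, M.S., Tudor, C. (2014). Asymptotic behavior of the quadratic variation of the sum of two Hermite processes of consecutive orders. \emph{Stochastic Process. Appl.} 124.
\item Crutchfield, J.P., Feldman, D.P. (2003). Regularities unseen, randomness observed: levels of entropy convergence. \emph{Chaos} 13.
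\item Damian, A., Pillaud-Vivien, L., Lee, J.D., Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
\item Ding, Y., Xiang, X. (2016). An entropic characterization of long memory stationary process. arXiv:1604.05453.
\item Dobrushin, R.L., Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete} 50.
\item Drewitz, A., Pr\'evost, A., Rodriguez, P.-F. (2022). Cluster capacity functionals and isomorphism theorems for Gaussian free fields. \emph{Probab. Theory Related Fields} 183.
\item Feutrill, A., Roughan, M. (2021). Differential entropy rate characterisations of long range dependent processes. arXiv:2102.05306.
\item Gelfand, I.M., Yaglom, A.M. (1959). Calculation of the amount of information about a random function contained in another such function. \emph{Amer. Math. Soc. Transl. (2)} 12.
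\item Hardy, G.H., Littlewood, J.E. (1936). Some more theorems concerning Fourier series and Fourier power series. \emph{Duke Math. J.} 2.
\item Kerzman, N., Stein, E.M. (1978). The Cauchy kernel, the Szeg\H{o} kernel, and the Riemann mapping function. \emph{Math. Ann.} 236.
\item Li, L. (2006). Some notes on mutual information between past and future. \emph{J. Time Ser. Anal.} 27.
\item Lim, S.C., Teo, L.P. (2009). Gaussian fields and Gaussian sheets with generalized Cauchy covariance structure. \emph{Stochastic Process. Appl.} 119.
\item Lupu, T. (2016). From loop clusters and random interlacements to the free field. \emph{Ann. Probab.} 44.
\item Lupu, T., Werner, W. (2016). A note on Ising random currents, Ising-FK, loop-soups and the Gaussian free field. \emph{Electron. Commun. Probab.} 21.
\item Magland, J. (2026). Computing the entropy rate of a quantized stationary Gaussian process. arXiv:2609.18784.
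\item McLean, W. (2000). \emph{Strongly Elliptic Systems and Boundary Integral Equations}. Cambridge University Press.
\item Nahum, A., Jacobsen, J.L. (2025). Bayesian critical points in classical lattice models. arXiv:2504.01264.
\item Schr\"ofl, M., Floerchinger, S. (2023). Relative entropy and mutual information in Gaussian statistical field theory. arXiv:2307.15548.
\item Taqqu, M.S. (1975). Weak convergence to fractional Brownian motion and to the Rosenblatt process. \emph{Z. Wahrsch. Verw. Gebiete} 31.
\item van Erven, T., Harremo\"es, P. (2014). R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory} 60.
\item Werner, W. (2021). On clusters of Brownian loops in $d$ dimensions. In \emph{In and Out of Equilibrium 3}. Birkh\"auser.
\item Widom, H. (1973). Toeplitz determinants with singular generating functions. \emph{Amer. J. Math.} 95.
\end{list}

\end{document}
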